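# Finite Random Projection Ensembles without Truncation: A Polynomial Degree Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection ensembles regularise a covariance matrix by averaging randomly compressed copies of it. For Gaussian projections, Kabán, Bootkrajang, and Durrant bounded the probability that an average of $M$ copies deviates from its expectation by a relative error $\epsilon\in(0,1)$ in spectral norm. Their argument combines the Ahlswede-Winter inequality, a sharp tail bound for the norm of a Gaussian matrix, and a truncation. We give a short, self-contained proof of their theorem, with the same constants, that needs none of these. Its tools are Gaussian integration by parts and the inequalities of Cauchy-Schwarz and Markov. The idea is that the summands, although unbounded as random matrices, are bounded as operators on polynomials of a given degree. For $M\ge4096$, the proof also improves the second term of the bound from $4M\exp(-M^{1/3}/2)$ to $3000\exp(-(M^{1/6}+2)^4/160)$. For smaller $M$ the original bound is vacuous.

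**Keywords**

Random projections, covariance estimation, matrix concentration, moment method, estimation of distribution algorithms

## 1 Introduction

Estimation of distribution algorithms (EDAs) search by repeatedly fitting a distribution to their best candidate solutions and sampling from it. In high dimensions the fitted covariance is often singular. One remedy is to average it over random low-dimensional projections (Marzetta et al., 2011), and Kabán et al. (2016) built a large-scale EDA on this principle. Their main theorem controls the gap between the finite average that the algorithm uses and its infinite limit. Later, Kabán (2020) showed that a number of projections linear in the dimension makes this gap small in expectation. Our concern here is the explicit tail bound.

The natural route to such a bound is a matrix Chernoff or Bernstein inequality. The standard proofs of these rest on the Golden-Thompson inequality (Ahlswede and Winter, 2002) or on Lieb's concavity theorem (Tropp, 2012). Moreover, the summands in our problem must first be truncated. Kabán et al. (2016, Section 3.2.2) suggested that a more direct proof might be possible, and the purpose of this paper is to supply one.

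We draw on two existing ideas. The first is to let a Gaussian matrix act on polynomials of bounded degree and to split this action into creation and annihilation operators. The splitting is classical. Bandeira et al. (2026) use it to prove norm bounds for Gaussian matrix series, and they announce Bernstein-type inequalities as forthcoming work. Theirs is the closest method to ours, and our Lemma 1 is a simple instance of it.

The second idea is to expand a moment of a matrix sum and dominate each product by a scalar quantity. Buchholz (2001) did this for the noncommutative Khintchine inequality. Boedihardjo (2015) did it for bounded positive semi-definite summands, using the Hölder and Araki-Lieb-Thirring inequalities, and related trace estimates appear in Brailovskaya and van Handel (2024). Summing moment bounds in a Taylor series is also standard (Tropp, 2012).

What we add is a way of joining these ideas. After orthogonal projections are inserted into a product, its expectation is bounded simply by multiplying operator norms (Lemma 2). This requires no trace inequality and applies directly to the unbounded summands. None of the works cited here is used in the proof.

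Section 2 states the theorem and describes the obstacle. Section 3 contains the complete proof. Section 4 discusses its scope.

## 2 The Challenge of Unbounded Summands

Let $\Sigma$ be a $d\times d$ positive semi-definite matrix of rank $\rho\ge1$. Let $R_1,\dots,R_M$ be independent $k\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries. Write $\|\cdot\|$ for the spectral norm, and put

$$\Sigma_M=\frac1M\sum_{i=1}^M R_i^TR_i\Sigma R_i^TR_i,\qquad \bar\Sigma=\mathrm E[\Sigma_M].$$

**THEOREM 1 (FINITE ENSEMBLE BOUND)** (Kabán et al., 2016, Theorem 1): *For every $\epsilon\in(0,1)$,*

$$\Pr\{\|\Sigma_M-\bar\Sigma\|\ge\epsilon\|\bar\Sigma\|\}\le 2d\exp\left\{-\epsilon^2M^{1/3}\frac{\|\bar\Sigma\|}{4\tilde K}\right\}+4M\exp\left\{-\frac{M^{1/3}}2\right\},\tag{1}$$

*where*

$$\tilde K=\|\Sigma\|\left(\frac{1+\sqrt{k/d}}{M^{1/6}}+\frac1{\sqrt d}\right)^2\left(\frac{\sqrt{\rho/d}+\sqrt{k/d}}{M^{1/6}}+\frac1{\sqrt d}\right)^2.$$

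Each summand is quartic in Gaussian variables. Already for $d=k=1$ it has no finite exponential moment, so even the subexponential matrix Bernstein inequality does not apply directly.

The original proof therefore conditions on all the summands being bounded. It estimates the probability of this event by the sharp bound on the largest singular value of a Gaussian matrix, which comes from Gaussian comparison and concentration theorems (Davidson and Szarek, 2001). It then applies the Ahlswede-Winter inequality. Conditioning also shifts the mean of the summands, so a complete argument along these lines needs one further estimate, which is not given there. We leave the summands unchanged, and no such shift arises.

## 3 Approach to the Finite Ensemble Bound

Our plan has three steps:

- Bound the action of a Gaussian matrix on polynomials of a given degree.
- Use this to bound each product that occurs in a moment of the ensemble.
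- Sum these bounds and apply Markov's inequality.

It is convenient to keep a free parameter $\eta$. As in Kabán et al. (2016), set

$$K(\eta)=\|\Sigma\|\,d^{-2}(\sqrt d+\sqrt k+\eta)^2(\sqrt\rho+\sqrt k+\eta)^2.$$

**THEOREM 2 (BOUND WITH A FREE PARAMETER):** *In the setting of Section 2, for every $\epsilon\in(0,1)$ and $\eta\ge4$,*

$$\Pr\{\|\Sigma_M-\bar\Sigma\|\ge\epsilon\|\bar\Sigma\|\}\le 2d\exp\left\{-\epsilon^2M\frac{\|\bar\Sigma\|}{4K(\eta)}\right\}+3000\exp\left\{-\frac{(\eta+2)^4}{160}\right\}.\tag{2}$$

We first check that this contains Theorem 1.

PROOF OF THEOREM 1: Take $\eta=M^{1/6}$. If $M\ge4096$, then $\eta\ge4$. The first terms of Eqs. (1) and (2) agree because $K(\eta)=M^{2/3}\tilde K$. For the second terms, note that $3000\le4M$ and $(\eta+2)^2-9\eta=(\eta-1)(\eta-4)\ge0$, so $(\eta+2)^4/160\ge\eta^2/2$.

If $M<4096$, the last term of Eq. (1) exceeds 1. Indeed, its logarithm is $\log(4x^3)-x/2$ with $x=M^{1/3}$, and this function is concave and positive at $x=1$ and $x=16$. ■

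### 3.1 Gaussian Matrices as Operators on Polynomials

For vector-valued polynomials $f,g$ in independent standard Gaussian variables, write $\langle f,g\rangle=\mathrm E[f^Tg]$ and $\|f\|_2=\langle f,f\rangle^{1/2}$.

**LEMMA 1 (MULTIPLICATION BY A GAUSSIAN MATRIX):** *Let $G$ be a $p\times q$ matrix with i.i.d. $\mathcal N(0,1)$ entries, and let $f$ be an $\mathbb R^q$-valued polynomial of degree at most $D$ in these entries. Then*

$$\|Gf\|_2\le\big(\sqrt{p+D}+\sqrt{q+D}\big)\|f\|_2.$$

PROOF: Let $\partial_{uv}$ be the derivative with respect to $G_{uv}$. By integration by parts, its adjoint is $\partial^*_{uv}=G_{uv}-\partial_{uv}$. The symmetric operator $\sum_{u,v}\partial_{uv}^*\partial_{uv}$ maps a monomial of degree $j$ to $j$ times itself plus terms of lower degree. On polynomials of degree at most $D$ its eigenvalues are therefore at most $D$, and so

$$\sum_{u,v}\|\partial_{uv}f\|_2^2\le D\|f\|_2^2.\tag{3}$$

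Split $Gf=Cf+Af$, where $(Cf)_u=\sum_v\partial^*_{uv}f_v$ and $(Af)_u=\sum_v\partial_{uv}f_v$. Since $\partial_{uv}\partial^*_{uw}=\partial^*_{uw}\partial_{uv}+\mathbf 1\{v=w\}$, Cauchy-Schwarz and Eq. (3) give

$$\|Cf\|_2^2=p\|f\|_2^2+\sum_{u,v,w}\langle\partial_{uw}f_v,\partial_{uv}f_w\rangle\le p\|f\|_2^2+\sum_{u,v,w}\|\partial_{uw}f_v\|_2^2\le(p+D)\|f\|_2^2.$$

The adjoint $A^*$ is the operator $C$ belonging to $G^T$, and $Af$ has degree at most $D$. Hence $\|Af\|_2^2=\langle f,A^*Af\rangle\le\sqrt{q+D}\,\|f\|_2\|Af\|_2$. Adding the bounds on $\|Cf\|_2$ and $\|Af\|_2$ proves the lemma. ■

### 3.2 Analysis of the Ensemble

We now prove Theorem 2. By scaling and rotation invariance, we may assume that $\|\Sigma\|=1$ and that $\Sigma$ is diagonal with its nonzero entries first. Put $G_i=\sqrt d\,R_i$ and

$$X_i=G_i^TG_i\Sigma G_i^TG_i,\qquad Y_i=X_i-\mathrm E[X_i],\qquad Z=\sum_{i=1}^MY_i,\qquad\mu=\|\mathrm E[X_1]\|>0.$$

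Also put

$$a=\sqrt d+\sqrt k-2,\qquad b=\sqrt\rho+\sqrt k-2,\qquad h=\eta+2,\qquad K=(a+h)^2(b+h)^2.$$

Then $a,b\ge0$, $h\ge6$, and $K=d^2K(\eta)$. With $t=\epsilon M\mu$ and $L=\epsilon^2M\mu/(4K)$, Eq. (2) reads

$$\Pr\{\|Z\|\ge t\}\le2de^{-L}+3000e^{-h^4/160}.\tag{4}$$

We shall use moments of $Z$ up to order $n$, where $n$ is the largest even integer with

$$64(n+7)\le(h^2+a)^2.\tag{5}$$

Since $h\ge6$, we have $n\ge12$.

#### 3.2.1 A Single Random Projection

Regard $X_i$ and $Y_i$ as symmetric operators that act by multiplication on $\mathbb R^d$-valued polynomials in the entries of $G_1,\dots,G_M$. Let $P_{i,j}$ be the orthogonal projection onto the polynomials of degree at most $4j$ in $G_i$, with no restriction on the other matrices. By independence, $P_{i,j}$ acts on the variables of $G_i$ alone, and it raises the degree in none of the matrices. In particular, $P_{i,0}$ is expectation over $G_i$.

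Let $f$ be in the range of $P_{i,j}$, and let $\underline G_i$ consist of the first $\rho$ columns of $G_i$. Then $\langle f,X_if\rangle\le\|\underline G_i^TG_if\|_2^2$. Apply Lemma 1 to $\underline G_i^T$ and then to $G_i$, each time holding all other variables fixed. The degrees involved are at most $4j+1$, and $\sqrt{x+4j+1}\le\sqrt x-1+\sqrt{4j+2}$ for $x\ge1$. This gives

$$0\le\langle f,X_if\rangle\le\kappa_j\|f\|_2^2,\qquad\text{where }\ \kappa_j=(a+y_j)^2(b+y_j)^2,\quad y_j=2\sqrt{4j+2}.\tag{6}$$

Taking $f$ constant shows that $\mu\le\kappa_j$.

We need the following three facts, in which $\|\cdot\|_{\rm op}$ is the operator norm induced by $\|\cdot\|_2$:

$$P_{i,0}Y_iP_{i,0}=0,\qquad\|P_{i,j}Y_iP_{i,j}\|_{\rm op}\le\kappa_j,\qquad\|Y_iP_{i,0}\|_{\rm op}=\|P_{i,0}Y_i\|_{\rm op}\le\sqrt{\mu\kappa_1}.\tag{7}$$

The first holds because $Y_i$ is centred. The second holds because, on the range of $P_{i,j}$, the quadratic form of $Y_i$ lies between $-\mu\|f\|_2^2$ and $\kappa_j\|f\|_2^2$. For the third, let $f$ be free of $G_i$ and put $g=X_if$. Then $Y_if=g-P_{i,0}g$, so $\|Y_if\|_2\le\|g\|_2$. Since $g$ has degree at most 4 in $G_i$, Cauchy-Schwarz and Eq. (6) give

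$$\|g\|_2^2=\langle f,X_ig\rangle\le\langle f,X_if\rangle^{1/2}\langle g,X_ig\rangle^{1/2}\le\sqrt{\mu\kappa_1}\,\|f\|_2\|g\|_2.$$

This bounds $Y_iP_{i,0}$, and $P_{i,0}Y_i$ is its adjoint.

Finally, the choice of $n$ ensures that

$$\kappa_j\le(2j-1)K\qquad\text{for }1\le j\le n/2.\tag{8}$$

Indeed, $y_j^2=8(2j+1)\le25(2j-1)$, and Eq. (5) gives $y_j^4\le64(2j+7)(2j-1)\le(h^2+a)^2(2j-1)$. Therefore

$$\sqrt{\kappa_j/(2j-1)}\le ab+5(a+b)+h^2+a\le(a+h)(b+h).$$

#### 3.2.2 Products of Random Projections

The next lemma is the core of the proof. It bounds a product of the $Y_i$, taken in any order, as if the factors were independent scalars satisfying Bernstein's moment condition.

**LEMMA 2 (MIXED MOMENTS):** *Put $m_0=1$, $m_1=0$, and $m_r=\frac{r!}2\mu K^{r-1}$ for $r\ge2$. Let $s\le n$, and suppose that each index $i$ occurs $r_i$ times among $i_1,\dots,i_s$. Then, for every fixed unit vector $v\in\mathbb R^d$,*

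$$\big|\mathrm E[v^TY_{i_1}\cdots Y_{i_s}v]\big|\le\prod_{i=1}^Mm_{r_i}.$$

PROOF: The expectation equals $\langle v,Y_{i_1}\cdots Y_{i_s}v\rangle$. We may insert $P_{i,j}$, without changing this value, at any position with at most $j$ copies of $Y_i$ to its right, because the polynomial on which it acts has degree at most $4j$ in $G_i$. By taking adjoints, the same holds at any position with at most $j$ copies of $Y_i$ to its left. Projections do not raise degrees, so such insertions can be made one after another.

If $Y_i$ occurs once, replace it by $P_{i,0}Y_iP_{i,0}=0$, and we are done. Otherwise, for each $Y_i$ that occurs $r\ge2$ times, replace

- its first occurrence by $P_{i,0}Y_i$ and its last by $Y_iP_{i,0}$;
- its $\ell$th occurrence, for $1<\ell<r$, by $P_{i,j}Y_iP_{i,j}$ with $j=\min(\ell,r+1-\ell)$.

By Eqs. (7) and (8), the norms of these $r$ operators have product at most

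$$\mu\kappa_1\prod_{\ell=2}^{r-1}\kappa_{\min(\ell,r+1-\ell)}=\mu\kappa_1\prod_{\ell=3}^r\kappa_{\lceil\ell/2\rceil}\le\mu K\prod_{\ell=3}^r(\ell K)=m_r.$$

Multiplying over $i$ proves the lemma. ■

#### 3.2.3 From Moments to the Tail Bound

PROOF OF THEOREM 2: Let $\phi(z)=\sum_{s=0,2,\dots,n}z^s/s!$ be the Taylor polynomial of $\cosh z$. Expand $Z^s$ into products, of which $s!/(r_1!\cdots r_M!)$ have multiplicities $r_1,\dots,r_M$. Applying Lemma 2 to each coordinate vector gives, for $0\le K\theta\le1/2$,

$$\mathrm E[\mathrm{Tr}\,\phi(\theta Z)]\le d\left(\sum_{r=0}^n\frac{m_r\theta^r}{r!}\right)^M\le d\left(1+\frac{\mu K\theta^2}{2(1-K\theta)}\right)^M\le d\,e^{M\mu K\theta^2}.$$

For $0\le x\le L$, take $\theta=2x/t$. Then $K\theta\le\epsilon/2$ and $M\mu K\theta^2=x^2/L\le x$. Since $\mathrm{Tr}\,\phi(\theta Z)\ge\phi(\theta\|Z\|)$, Markov's inequality yields

$$\Pr\{\|Z\|\ge t\}\le d\,e^x/\phi(2x).$$

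Put $\omega=(2/3)^n$. For $s>n$ we have $(2x)^s\le\omega(3x)^s$, so $\phi(2x)\ge\frac12e^{2x}-\omega e^{3x}$. Choose $x$ by $e^x=\min\{e^L,1/(4\omega)\}$, which is admissible because $4\omega<1$. Using $1/(1-z)\le1+2z$ for $0\le z\le1/2$, we obtain

$$\Pr\{\|Z\|\ge t\}\le\frac{2de^{-x}}{1-2\omega e^x}\le2de^{-x}+8d\omega\le2de^{-L}+16d\omega.$$

It remains to estimate the last term. By the maximality of $n$, we have $64(n+9)>h^4+72a$. As $\log(3/2)>2/5$, it follows that

$$\omega\le\exp(3.6-0.45a-h^4/160).$$

Also $\sqrt d\le1+a\le5e^{(a-4)/5}$. Hence $16d\omega\le400e^2e^{-h^4/160}\le3000e^{-h^4/160}$, which proves Eq. (4). ■

### 3.3 Required Ensemble Size

The second term of Eq. (2) contains no factor $M$, so $\eta$ can be chosen from the confidence level alone. Given $\epsilon,\delta\in(0,1)$, take $\eta=(160\log(6000/\delta))^{1/4}-2$, which exceeds 4. The relative error is then below $\epsilon$ with probability at least $1-\delta$ whenever

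$$M\ge\frac{4K(\eta)}{\epsilon^2\|\bar\Sigma\|}\log\frac{4d}\delta.$$

With $2d$ in place of $4d$, this is the formula that Kabán et al. (2016) reached informally by setting the truncation aside.

## 4 Outlook and Future Work

We have proved the finite ensemble bound from a single estimate on Gaussian polynomials. Lemma 1 replaces the singular value bound and also controls the variance. Lemma 2 replaces the Ahlswede-Winter inequality and the truncation. The value of $\bar\Sigma$ is never needed.

Two limitations remain. Like the original theorem, our result assumes Gaussian projections. Gaussian entries matter only in deriving Eq. (6), so an analogue of that estimate would be the key to treating the sparse and binary projections used in practice. The bound also retains the dimensional prefactor $2d$, and hence the logarithm in the ensemble size. It would be interesting to know whether an equally short argument can remove it.
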